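# A worst-case square-root law for a cutting plane algorithm with proportional penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the number of linear programs solved by the Zabotin–Kazaeva cutting algorithm with auxiliary functions $f+c_kP$. The dimension $n\ge4$ is fixed, the first $K$ auxiliary functions are uniformly Lipschitz, the initial data satisfy fixed bounds, and any solution of a linear program may be chosen. For a small tolerance $\Delta$, the worst-case number of null steps made before the $K$-th increase of the penalty has exact order $\sqrt{\min\{K,1/\Delta\}}\,\Delta^{-(n-1)/2}$. The lower estimate holds for a cube with the distance penalty. If the cuts are dropped at each increase, the square root is replaced by $K$. If they are rescaled, it is replaced by 1.

## 1. Introduction

A penalty method replaces a constrained problem by a series of similar problems. Its cost depends on how much of the work done for one of them can be used for the next.

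Zabotin and Kazaeva [1] combine exterior penalties with cutting planes of the Kelley–Veinott type [3–5]; see also [2]. Their auxiliary functions increase, so all the cuts remain valid and are kept. The paper [1] proves convergence and gives no estimate of the number of steps. In dimension $n$, the usual packing argument gives $O(K\Delta^{-n})$ steps for $K$ uniformly Lipschitz auxiliary functions and tolerance $\Delta$.

The closest estimates known to us concern other methods. For one function, Kelley's method can take a number of steps exponential in $n$ [6, Section 3.3.2]. For dual dynamic programming, where the approximated functions also change, Zhang and Sun [7] prove an upper estimate with exponent $n$ and a convex lower estimate with exponent $n/2-1$. Reuse of cuts among related problems is studied in [8].

Here we determine how much the kept cuts are worth for the classical penalties $c_kP$. Under the assumptions of Section 2, for fixed $n\ge4$ and $K\le1/\Delta$, the worst-case cost of $K$ auxiliary problems is of order $\sqrt K$ times that of one. Storing the linearizations of $f$ and $P$ separately, a device known from penalty bundle methods [9], removes this factor.

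Our example, like that of [6], uses linear programs with many solutions. The upper estimates draw on Dudley's packing argument [10], Minty's parametrization [11], and the pairing of primal and dual regions that Arya, da Fonseca and Mount [12] use to approximate a single thin convex body.

## 2. Problem setting

Consider the problem
$$\min\{f(x):x\in D\},\tag{1}$$
where $f$ is convex on $R^n$ and $D$ is convex and compact. Let $P$ be a convex function that is zero on $D$ and positive outside $D$, and let $0<c_0<c_1<\dots$. Fix a convex compact set $D_0\supset D$ and put
$$F_c=f+cP,\qquad \varphi(c)=\min\{F_c(x):x\in D_0\}.$$
The function $\varphi$ is concave and nondecreasing.

The algorithm also uses a number $\bar\gamma\le\varphi(0)$, a closed convex set $M_0\supset\operatorname{epi}F_{c_0}$, tolerances $\Delta_k$, and an interior point $v$ of $\operatorname{epi}(f,D)=\{(x,\gamma):x\in D,\ \gamma\ge f(x)\}$. After a translation, $v=(0,\alpha)$.

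Let $B(r)$ be the Euclidean ball of radius $r$ about the origin. Fix $n\ge2$ and $L\ge10\sqrt n$. For an integer $K\ge1$ and $0<\Delta\le1/120$, call the data *admissible* if
$$B(1/L)\subset D\subset D_0\subset B(L),\quad f(0)+1/L\le\alpha\le\bar\gamma+L,\quad c_{K-1}\le1,\quad \Delta_k\ge\Delta,\tag{2}$$
and all subgradients of $f$ and $P$ at points of $D_0$ have norm at most $L$. Since a factor can be moved from the coefficients to $P$, the actual restriction on the penalties is that the last one, $c_{K-1}P$, has bounded slope.

We put $\kappa=\min\{K,1/\Delta\}$. The letter $C$ denotes positive constants that depend only on $n$ and $L$.

## 3. The cutting algorithm and the lower estimate

We write the algorithm of [1] in terms of subgradients. Start with $i=k=0$. Let $c(i)$ be the coefficient $c_k$ in force at the start of iteration $i$, and put $G_i=F_{c(i)}$ and $\mu_i=\varphi(c(i))$.

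1. Take any solution $u_i=(y_i,\gamma_i)$ of
$$\min\{\gamma:(x,\gamma)\in M_i,\ x\in D_0,\ \gamma\ge\bar\gamma\}.\tag{3}$$
Stop if $u_i\in\operatorname{epi}(f,D)$.

2. Let $(w_i,G_i(w_i))=(1-\tau_i)u_i+\tau_iv$, $0\le\tau_i<1$, be the point at which $[u_i,v]$ meets the graph of $G_i$. Choose $p_i\in\partial f(w_i)$ and $q_i\in\partial P(w_i)$, and put
$$\ell_i^c(x)=F_c(w_i)+\langle p_i+cq_i,x-w_i\rangle,\qquad \ell_i=\ell_i^{c(i)},\qquad g_i=p_i+c(i)q_i.$$
Obtain $M_{i+1}$ from $M_i$ by adding the cut $\gamma\ge\ell_i(x)$.

3. If
$$G_i(y_i)-\gamma_i>\Delta_k,\tag{4}$$
call the iteration a *null step*. Otherwise put $x_k=y_i$ and increase $k$ by one. In both cases increase $i$ by one and return to step 1.

The iterations with $c(i)=c_k$ form *stage* $k$. Completing $K$ stages requires $K$ problems (3), plus one for each null step. These are linear programs when $D_0$ and $M_0$ are polyhedral.

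Let $N_{\rm keep}$ be the supremum of the number of null steps in the first $K$ stages, over all admissible data and all runs. Define $N_{\rm drop}$ in the same way for the variant that returns to $M_0$ at the start of each stage. Define $N_{\rm scale}$ for the variant that, at the start of stage $k$, replaces every stored cut by $\gamma\ge\ell_i^{c_k}(x)$.

**Theorem 1.** *For $n\ge2$,*
$$N_{\rm keep}\ge C^{-1}\sqrt\kappa\,\Delta^{-\frac{n-1}2},\quad N_{\rm drop}\ge C^{-1}K\Delta^{-\frac{n-1}2},\quad N_{\rm scale}\ge C^{-1}\Delta^{-\frac{n-1}2}.\tag{5}$$
*These estimates are attained with $D=[-1,1]^n$, $P(x)=\operatorname{dist}(x,D)$ and a suitable choice of solutions in step 1.*

The example contains a lens of thickness about $1/\kappa$ that stays nearly optimal for about $\kappa$ stages. Each increase of the penalty makes the old cuts slack, so the rim of the lens can be cut out again.

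**Proof.** Put
$$K_0=\min\{K,\lfloor1/(120\Delta)\rfloor\},\qquad \beta=10K_0\Delta,\qquad r=1/(80K_0).$$
Then $K_0\ge\kappa/240$, $\beta\le1/12$ and $\beta r=\Delta/8$. Take $c_k=10(k+1)\Delta$ for $k<K_0$, and continue the sequence so that $c_{K-1}\le1$ and $c_k\to\infty$. Let $D_0=[-3,3]^n$, $M_0=R^{n+1}$, $\bar\gamma=0$, $\alpha=10$ and $\Delta_k=\Delta$.

Write $x=(2+\xi,\bar x)$ with $\bar x\in R^{n-1}$, and define
$$\Lambda=\{(2,\bar x):|\bar x|\le1/2\}+B(r),\qquad f(x)=f_0(\xi)+\operatorname{dist}(x,\Lambda),$$
where $f_0(\xi)=2\beta(\sqrt{\xi^2+r^2}-r)$. We have $0\le f_0(\xi)\le2\beta|\xi|$ and $f(0)\le3$, and the data are admissible. For $c\le\beta$ the function $F_c$ is 2-Lipschitz. If $|\xi|<1/2$ and $|\bar x|<1$, then $P(x)=1+\xi$.

For $k<K_0$ the function $f_0(\xi)+c_k(1+\xi)$ has its minimum at some $\xi_k\in(-r,0)$. The point $z_k=(2+\xi_k,0)$ is interior to $\Lambda$, so $\nabla F_{c_k}(z_k)=0$. With $\varphi_k=\varphi(c_k)$ and $\varphi_{-1}=0$ we obtain
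$$c_k-\beta r\le\varphi_k\le c_k,\qquad 9\Delta\le\varphi_k-\varphi_{k-1}\le11\Delta.\tag{6}$$

*The rim points.* For $|\theta|\le1$ and a unit vector $\omega\in R^{n-1}$ put
$$\nu=(\sin\theta,\omega\cos\theta),\qquad \hat w=(2,\omega/2)+r\nu,\qquad w=\hat w+2\Delta\nu.$$
The point $\hat w$ maximizes $\langle\nu,\cdot\rangle$ on $\Lambda$. Hence $\operatorname{dist}(w,\Lambda)=2\Delta$, and the linearization of the distance at $w$ is $\langle\nu,x-\hat w\rangle$. For a second pair $(\theta',\omega')$,
$$\langle\nu,\hat w-\hat w'\rangle=\tfrac12\cos\theta\,(1-\langle\omega,\omega'\rangle)+r(1-\langle\nu,\nu'\rangle)\ge\tfrac18|\omega-\omega'|^2+\tfrac r3(\theta-\theta')^2.$$
Take $\theta$ from a grid with step $\sqrt{15\Delta/r}$, and $\omega$ from a maximal $\sqrt{40\Delta}$-separated set of unit vectors. This gives at least $C^{-1}K_0^{-1/2}\Delta^{-(n-1)/2}$ points $w$, which we call rim points. Any two distinct ones satisfy
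$$\langle\nu,\hat w-\hat w'\rangle\ge5\Delta.\tag{7}$$
At a rim point $|w|\le2.6$ and $|\xi|\le r+2\Delta$. By (6),
$$2\Delta\le F_{c_k}(w)-\varphi_k\le2\Delta+3\beta(r+2\Delta)+\beta r\le3\Delta.\tag{8}$$

*Prescribing a null step.* Suppose that in stage $k$ the following conditions hold for a point $w$ and a number $\sigma\in[0,1]$:

- problem (3) contains the constraint $\gamma\ge\sigma$;
- $|w|\le2.6$, and $d=F_{c_k}(w)-\sigma$ lies in $[2\Delta,11\Delta]$;
- each stored cut $\ell$ either is a constant not exceeding $\sigma$ or satisfies $\ell(w)\le\sigma-2d/3$.

Then a null step with $w_i=w$ is possible. Indeed, put $\tau=d/(10-\sigma)\le d/9$ and $y=w/(1-\tau)$. We have $|y|\le3$ and $|y-w|\le d/3$. The cuts are 2-Lipschitz, so $(y,\sigma)$ solves (3). Also $(1-\tau)(y,\sigma)+\tau v=(w,F_{c_k}(w))$. By convexity,
$$(1-\tau)\sigma+10\tau\le(1-\tau)F_{c_k}(y)+3\tau.$$
Thus $F_{c_k}(y)-\sigma\ge7\tau\ge0.7d>\Delta$, which is (4).

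*The run.* Each stage $k<K_0$ has three parts.

First take $w=z_k$ and $\sigma=\varphi_{k-1}$. A cut made earlier at a rim point satisfies
$$\ell(z_k)\le\varphi_k+\langle\nu,z_k-\hat w\rangle\le\varphi_k-1/4\le\sigma-2d/3,$$
since $5d/3\le55\Delta/3<1/4$. The step is therefore possible, and it adds the constant cut $\gamma\ge\varphi_k$.

Next take all the rim points $w$ in turn, with $\sigma=\varphi_k$. A cut from an earlier stage satisfies
$$\ell(w)\le F_{c_{k-1}}(w)=F_{c_k}(w)-10\Delta P(w)\le F_{c_k}(w)-5\Delta.$$
By (7), a cut made in this stage at another rim point $w'$ satisfies
$$\ell(w)\le F_{c_k}(w)-2\Delta+\langle\nu',w-\hat w'\rangle\le F_{c_k}(w)-5\Delta.$$
In both cases (8) gives $\ell(w)\le\sigma-2\Delta\le\sigma-2d/3$. So every rim point yields a null step.

Finally choose the solution $(z_k,\varphi_k)$ of (3). The algorithm does not stop, because $z_k\notin D$. It repeats the constant cut and ends the stage.

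Summing over the $K_0$ stages proves the estimate for $N_{\rm keep}$. For the other two estimates, make the construction with $K_0=1$. Its first stage is the same in all three variants, and it works for any coefficient in $[5\Delta,10\Delta]$. For $N_{\rm drop}$, take $c_0<\dots<c_{K-1}$ in that interval and repeat this stage $K$ times. QED

## 4. The upper estimates and discussion

We now show that (5) cannot be improved when $n\ge4$. For $t=1/2,1/4,\dots$ let $J_t$ be the set of null steps $j$ in the first $K$ stages with $t\le\tau_j/L<2t$. Put $A=2L^2$.

**Lemma 1.** *In each variant, $J_t$ is empty for $t\le\Delta/(6L^3)$. If $j\in J_t$ and $\ell$ is a cut stored at iteration $j$, then*
$$G_j(w_j)\le\mu_j+At,\qquad G_j(w_j)-\ell(w_j)\ge t.\tag{9}$$

**Proof.** Since $\operatorname{epi}G_j\subset M_j$, we have $\gamma_j\le\mu_j$. Also $G_j(w_j)-\gamma_j=\tau_j(\alpha-\gamma_j)\le L\tau_j$. This gives the first inequality. The second follows from
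$$\ell(w_j)=(1-\tau_j)\ell(y_j)+\tau_j\ell(0)\le(1-\tau_j)\gamma_j+\tau_jf(0)\le G_j(w_j)-\tau_j/L.$$
Finally, (4) gives $\Delta<2L|y_j-w_j|+L\tau_j\le3L^2\tau_j<6L^3t$. QED

By (9), the points $w_j$, $j\in J_t$, of one stage are $t/(4L)$-separated. Hence $J_t$ is finite.

**Theorem 2.** *For $n\ge4$, $N_{\rm scale}\le C\Delta^{-(n-1)/2}$. For $n\ge2$, $N_{\rm drop}\le CK\Delta^{-(n-1)/2}$.*

**Proof.** Consider the rescaled variant. Group the indices $j\in J_t$ by the numbers $s\in\{t,2t,4t,\dots\}$ and $\bar c\in\{s,2s,3s,\dots\}$ for which
$$s/2<\max\{|g_j|,t\}\le s,\qquad \bar c-s<c(j)\le\bar c.$$
Here $s\le4L$, and each $s$ occurs with at most $C/s$ values of $\bar c$. Within one group put
$$Z_j=\{w_j+(p_j+\bar cq_j-\lambda g_j)/s+\xi:\ 0\le\lambda\le1/(8A),\ |\xi|^2\le t/(4s)\}.$$
These sets lie in $B(C)$. Each has volume at least $C^{-1}(t/s)^{(n-1)/2}$, because either $s=t$ or $|g_j|>s/2$.

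Let $z\in Z_j$, $x\in D_0$ and $e=x-w_j$. Put $\psi(x)=F_{\bar c}(x)+\frac s2|x-z|^2$ and $R_j(x)=F_{\bar c}(x)-\ell_j^{\bar c}(x)$. The difference $F_c-\ell_j^c$ is nonnegative and nondecreasing in $c$. So (9) gives $\langle g_j,e\rangle\ge-R_j(x)-At$, and
$$\psi(x)-\psi(w_j)=R_j(x)+\lambda\langle g_j,e\rangle+\tfrac s2|e|^2-s\langle\xi,e\rangle\ge\tfrac34R_j(x)-\tfrac t4.\tag{10}$$

Suppose that $z\in Z_i\cap Z_j$ with $i<j$. By (9), $R_i(w_j)\ge t$. Adding (10) for $j$ at $w_i$ and for $i$ at $w_j$ gives $0\ge t/4$. Thus the sets of a group are disjoint, and for $n\ge4$
$$|J_t|\le C\sum_ss^{-1}(s/t)^{(n-1)/2}\le Ct^{-(n-1)/2}.$$
Summing over $t>\Delta/(6L^3)$ proves the first assertion.

Within a single stage each $s$ has only one value of $\bar c$. The factor $s^{-1}$ then disappears, and the same estimate holds for $n\ge2$. This proves the second assertion. QED

We turn to the original algorithm. Fix $t$, and let all iteration indices below belong to $J_t$. Put
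$$\eta=\frac t{64(n+1)},\qquad \lambda=\frac\eta{At},\qquad \Psi_j=(1-\lambda)(G_j-\ell_j)+\lambda(G_j-\mu_j).$$
Both terms of $\Psi_j$ are nonnegative on $D_0$, and $\Psi_j(w_j)\le\eta$.

Let $U_j=\{x\in D_0:\Psi_j(x)\le2\eta\}$. Since $\Psi_j$ is $4L$-Lipschitz on $D_0$, this set contains the ball $(1-\epsilon)w_j+\epsilon B(1/L)$ with $\epsilon=\eta/(8L^2)$.

By John's theorem [13], every convex body in $R^n$ contains an ellipsoid whose $n$-fold dilation about its centre contains the body. So there are a point $o_j$ and a positive definite matrix $Q_j$ with
$$o_j+E_j\subset U_j\subset o_j+nE_j,\qquad E_j=\{\xi:\langle Q_j\xi,\xi\rangle\le\eta\}.$$
The ball in $U_j$ shows that $\|Q_j\|\le C/t$. Define
$$X_j=o_j+\tfrac1{4n}E_j,\qquad H_j(x)=(1-\lambda)g_j+Q_j(x-o_j).$$

**Lemma 2.** *Let $x\in X_j$, $y\in D_0$, $i<j$ and $|e|=1$. Then*
$$G_j(y)\ge G_j(x)+\langle H_j(x),y-x\rangle+\tfrac12\Psi_j(y)-3\eta,\tag{11}$$
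$$G_j(x)-\ell_i(x)\ge30\eta,\tag{12}$$
$$|\langle H_j(x),e\rangle|\le C\sqrt{t\langle Q_je,e\rangle}.\tag{13}$$
*In particular, $|H_j(x)|\le C$.*

**Proof.** Put $h=Q_j(x-o_j)$. The function $\langle h,\cdot\rangle$ varies by at most $\eta/2$ on $U_j$. By convexity, $w_j+\frac{\eta}{\eta+\Psi_j(y)}(y-w_j)\in U_j$. Hence $\langle h,y-w_j\rangle\le(\eta+\Psi_j(y))/2$, and so $\langle h,y-x\rangle\le\eta+\Psi_j(y)/2$. Now (11) follows from the identity
$$G_j(y)-G_j(x)-\langle H_j(x),y-x\rangle=\Psi_j(y)-\Psi_j(x)-\langle h,y-x\rangle.$$

The function $a=G_j-\ell_i-\Psi_j+2\eta$ is affine and nonnegative on $U_j$. Therefore $|\langle\nabla a,\xi\rangle|\le a(o_j)$ for $\xi\in E_j$. By (9), $t\le a(w_j)\le(n+1)a(o_j)$. Hence $a(x)\ge a(o_j)/2\ge32\eta$, which gives (12).

On $U_j$ we have $\mu_j-4\eta\le\ell_j\le\mu_j+2At$. Thus $|\langle H_j(x),\xi\rangle|\le Ct$ for $\xi\in E_j$. Taking $\xi=e\sqrt{\eta/\langle Q_je,e\rangle}$ gives (13). QED

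Divide $J_t$ into *blocks* according to the value of $\lfloor\mu_j/t\rfloor$. Number the nonempty blocks $b=1,\dots,m$ in increasing order. Since $\bar\gamma\le\mu_j\le\alpha$, we have $m\le\min\{K,C/t\}$. Let $\hat c_b$ be the least $c(j)$ in block $b$. Put $A_1=14A+1$ and
$$S_b=\{x\in D_0:F_{\hat c_b}(x)\le\varphi(\hat c_b)+A_1t\}.$$
If $j$ is in block $b$, $y\in D_0$ and $\Psi_j(y)\le14\eta$, then $\varphi(\hat c_b)\le F_{\hat c_b}(y)\le G_j(y)\le\varphi(\hat c_b)+A_1t$. Consequently
$$y\in S_b,\qquad (c(j)-\hat c_b)P(y)\le A_1t.\tag{14}$$
This applies, in particular, to all $y\in X_j$.

For $i<j$, $x\in X_i$ and $x'\in X_j$, call the pairs $(i,x)$ and $(j,x')$ *linked* if
$$\langle H_i(x)-H_j(x'),x-x'\rangle+(c(j)-c(i))(P(x)-P(x'))\le\eta.\tag{15}$$
For this it suffices that, for some $\bar c\ge c(j)$, $q\in\partial P(x)$ and $q'\in\partial P(x')$,
$$\langle H_i(x)+(\bar c-c(i))q-H_j(x')-(\bar c-c(j))q',\,x-x'\rangle\le0.\tag{16}$$
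Indeed, $\langle q,x-x'\rangle\ge P(x)-P(x')\ge\langle q',x-x'\rangle$.

**Lemma 3.** *A family of pairwise linked pairs with distinct indices has at most $C$ members in any one block. If it has a member in block $b$, then all its points lie in $S_b$.*

**Proof.** Let $(i,x)$ and $(j,x')$ be linked, $i<j$. Adding the two inequalities (11) and using (15) gives
$$\Psi_i(x')+\Psi_j(x)\le14\eta.$$
With (14), this proves the second assertion. It also gives $G_i(x')-\ell_i(x')\le28\eta$. By (12), therefore, $(c(j)-c(i))P(x')\ge\eta$.

Let $(j_1,x^1),\dots,(j_r,x^r)$, where $j_1<\dots<j_r$ and $r\ge2$, be the members in block $b$. For $2\le l\le r$ we have shown that
$$(c(j_l)-c(j_{l-1}))P(x^l)\ge\eta,\qquad (c(j_r)-\hat c_b)P(x^l)\le A_1t.$$
Hence $c(j_l)-c(j_{l-1})\ge\frac\eta{A_1t}(c(j_r)-\hat c_b)>0$. Summing over $l$ gives $r-1\le A_1t/\eta\le C$. QED

**Lemma 4.** *Let $Q$ be positive definite, let $Y$ be a compact subset of a Euclidean space, and let $T$ be a monotone set-valued map on $Y$ with nonempty values and compact graph. Each point $z$ of $Z=\{Qx+q:x\in Y,\ q\in T(x)\}$ comes from a unique $x(z)\in Y$. For every Borel function $\omega\ge0$,*
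$$\det Q\int_Y\omega(x)\,dx\le\int_Z\omega(x(z))\,dz.$$

**Proof.** Monotonicity gives $\langle z-z',x-x'\rangle\ge|Q^{1/2}(x-x')|^2$. So the map $Q^{-1/2}z\mapsto Q^{1/2}x$ is well defined and 1-Lipschitz, and it does not increase volume. This proves the inequality for indicator functions, and hence in general. QED

Let $\chi(x)$ be the number of sets $S_b$ that contain $x$. It is at least 1 on every $X_j$. Let $W(S)$ be the least width of a slab containing $S$, with $W(\emptyset)=0$.

**Lemma 5.** *Let $n\ge4$. Then*
$$\sum_j\det(I+Q_j)\int_{X_j}\frac{dx}{\chi(x)}\le C.\tag{17}$$
*For every block $b$ and every convex compact set $S$,*
$$\sum_{j\text{ in block }b}\frac{\det Q_j}{\det(I+Q_j)}\operatorname{vol}(X_j\cap S)\le CtW(S).\tag{18}$$

**Proof.** Consider the sets
$$Z_j=\{x+H_j(x)+(1-c(j))q:\ x\in X_j,\ q\in\partial P(x)\}\subset B(C).$$
Suppose that $z$ lies in exactly $r\ge1$ of them. The corresponding preimages are pairwise linked, because the left side of (16) with $\bar c=1$ equals $-|x-x'|^2$. By Lemma 3, $\chi\ge r/C$ at each preimage. So the sum of $1/\chi$ over the preimages is at most $C$. Integrating over $z$ and applying Lemma 4 gives (17).

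To prove (18), take a slab of width $W(S)$ containing $S$, with unit normal $a$. Let $\pi$ be the orthogonal projection onto $a^\perp$. Let $Q'_j$ be the restriction of the form $Q_j$ to $a^\perp$, with largest eigenvalue $\vartheta_j$ and a corresponding unit eigenvector $e_j$. By the Schur complement formula,
$$\frac{\det Q_j}{\det Q'_j}=\min_{\xi\perp a}\langle Q_j(a+\xi),a+\xi\rangle\le\frac{\det(Q_j|_{\operatorname{span}(a,e_j)})}{\vartheta_j}\le\frac{\det(I+Q_j)}{\vartheta_j}.$$
The first inequality restricts $\xi$ to multiples of $e_j$. The second holds because $\det(I+Q_j)$ is the sum of the principal minors of $Q_j$ in any orthonormal basis.

Fix an integer power of two $\rho$, and consider the indices of block $b$ with $\rho/2<\sqrt{t\vartheta_j}\le\rho$. Only $\rho\le C$ occurs. For these indices the last inequality and (13) give
$$\frac{\det Q_j}{\det(I+Q_j)}\le\frac{4t}{\rho^2}\det Q_j',\qquad |\pi H_j(x)|\le C\rho\quad(x\in X_j).\tag{19}$$

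Split these indices into groups. The first group consists of those with $c(j)-\hat c_b\le\rho$; for them put $\delta_j=\hat c_b+\rho-c(j)$. Divide the others into at most $C\ln(2+1/\rho)$ groups, in each of which $c(j)-\hat c_b$ varies by a factor of at most $1+\eta/(A_1t)$; for them put $\delta_j=0$.

For a hyperplane $\Pi$ with normal $a$, the sets
$$\{\pi(H_j(x)+\delta_jq):\ x\in X_j\cap\Pi,\ q\in\partial P(x)\}$$
lie in an $(n-1)$-dimensional ball of radius $C\rho$. Suppose that the sets with indices $i<j$ of one group meet, with preimages $x$ and $x'$. Note that $x-x'\perp a$. In the first group, (16) holds with $\bar c=\hat c_b+\rho$. In any other group the first term of (15) is zero, and by (14) the second is at most
$$\frac\eta{A_1t}(c(i)-\hat c_b)P(x)\le\eta.$$
In both cases the preimages are linked.

By Lemma 3, the sets of one group cover each point at most $C$ times. Lemma 4, applied in $a^\perp$, gives
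$$\sum_{j\text{ in the group}}\det Q'_j\operatorname{vol}_{n-1}(X_j\cap\Pi)\le C\rho^{n-1}.$$
Integrate over the hyperplanes of the slab and use (19). The left side of (18) is then at most $CtW(S)\sum_\rho\rho^{n-3}\ln(2+1/\rho)$. For $n\ge4$ the series is bounded by $C$. QED

**Lemma 6.** $\sum_{b,b'=1}^mW(S_b\cap S_{b'})\le Cm$.

**Proof.** Let $I_b$ be the set of real $\zeta$ such that
$$\varphi(c)\le\varphi(\hat c_b)+A_1t+e^\zeta(c-\hat c_b)\quad\text{for all }c\in[0,1].$$
It is an interval, possibly empty or unbounded. By concavity of $\varphi$, the indices $b$ whose intervals contain a given $\zeta$ are consecutive. If $x\in S_b$ and $P(x)>0$, then $\ln P(x)\in I_b$, because $\varphi(c)\le F_c(x)$.

Put $d_0=\lceil2A_1+2\rceil$ and let $d\ge d_0$. The number $\delta=\varphi(\hat c_{b+d})-\varphi(\hat c_b)$ is at least $(d-1)t$, so $\delta-A_1t\ge dt/2$. On $I_b\cap I_{b+d}$ we have $|e^\zeta(\hat c_{b+d}-\hat c_b)-\delta|\le A_1t$. Therefore
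$$|I_b\cap I_{b+d}|\le\ln\frac{\delta+A_1t}{\delta-A_1t}\le\frac{4A_1}d.\tag{20}$$
Also $P>0$ on $S_b$, since otherwise $\delta\le A_1t$.

Suppose that $S_b\cap S_{b+d}$ contains a ball with centre $y$ and radius $\varrho$. Since $P$ is convex and $P(0)=0$,
$$P(y+\varrho y/|y|)\ge(1+\varrho/L)P(y).$$
Hence $|I_b\cap I_{b+d}|\ge\ln(1+\varrho/L)\ge\varrho/(2L)$. By John's theorem the width of a convex compact set is at most $2n$ times its inradius. Thus
$$W(S_b\cap S_{b+d})\le4nL\,|I_b\cap I_{b+d}|.$$

The pairs with $|b-b'|<8d_0$ contribute at most $Cm$ to the sum. Let $\nu(\zeta)$ be the number of intervals containing $\zeta$. Since their indices are consecutive, the remaining pairs contribute at most $4nL\int_{\nu\ge8d_0}\nu^2\,d\zeta$.

Fix $\zeta$ with $\nu=\nu(\zeta)\ge8d_0$. Among any $\nu/4$ or more intervals, two have indices differing by at least $\nu/8\ge d_0$. By (20), their common part has length at most $32A_1/\nu$. So fewer than $\nu/4$ of the intervals containing $\zeta$ reach $\zeta+33A_1/\nu$, and fewer than $\nu/4$ reach $\zeta-33A_1/\nu$. At least $\nu/2$ of them therefore have length at most $66A_1/\nu$. Except at finitely many $\zeta$, this gives
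$$\nu(\zeta)^2\le132A_1\sum_{b:\ \zeta\in I_b,\ 0<|I_b|<\infty}\frac1{|I_b|}.$$
The integral of the right side is at most $132A_1m$. QED

**Theorem 3.** *For $n\ge4$, $N_{\rm keep}\le C\sqrt\kappa\,\Delta^{-(n-1)/2}$.*

**Proof.** For every $j$ we have $\sqrt{\det Q_j}\operatorname{vol}X_j=(4n)^{-n}\eta^{n/2}\operatorname{vol}B(1)$. By the Cauchy–Schwarz inequality,
$$|J_t|^2t^n\le C\Big(\sum_j\det(I+Q_j)\int_{X_j}\frac{dx}{\chi(x)}\Big)\Big(\sum_j\frac{\det Q_j}{\det(I+Q_j)}\int_{X_j}\chi(x)\,dx\Big).$$
The first sum is at most $C$ by (17). For $j$ in block $b$ we have $X_j\subset S_b$, so
$$\int_{X_j}\chi(x)\,dx=\sum_{b'}\operatorname{vol}(X_j\cap S_b\cap S_{b'}).$$
By (18) and Lemma 6, the second sum is at most $Ctm$. Hence
$$|J_t|\le C\sqrt{\min\{K,1/t\}}\;t^{-(n-1)/2}.$$
It remains to sum over $t>\Delta/(6L^3)$. QED

For admissible data and fixed $n\ge4$, Theorems 1–3 give the following exact orders.

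| Treatment of the old cuts | Worst-case number of null steps |
|---|---|
| dropped | $K\,\Delta^{-(n-1)/2}$ |
| kept, as in [1] | $\sqrt{\min\{K,1/\Delta\}}\;\Delta^{-(n-1)/2}$ |
| rescaled | $\Delta^{-(n-1)/2}$ |

In particular, however many coefficients are placed in $(0,1]$, the algorithm of [1] makes $O(\Delta^{-n/2})$ null steps on them, and this exponent is exact. Rescaling lowers the exponent by $1/2$, at the price of storing two affine functions per cut.

The results have three limitations. The constants depend on $L$, so the estimates do not describe penalties whose slope grows with $K$. The lower estimates use the freedom of choice that step 1 allows, and we do not claim them for a prescribed rule of choosing among the solutions of (3). For $n=2,3$ we have not proved matching upper estimates for kept or rescaled cuts.

## References

[1] Zabotin I Ya and Kazaeva K E 2016 One cutting plane algorithm using auxiliary functions *IOP Conf. Ser.: Mater. Sci. Eng.* vol 158

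[2] Zabotin I Ya and Kazaeva K E 2019 A version of the penalty method with approximation of the epigraphs of auxiliary functions (in Russian) *Uchenye Zapiski Kazanskogo Universiteta Ser. Fiz.-Matem. Nauki* vol 161 no 2 pp 263–273

[3] Kelley J E 1960 The cutting-plane method for solving convex programs *J. SIAM* vol 8 pp 703–712

[4] Veinott A F 1967 The supporting hyperplane method for unimodal programming *Oper. Res.* vol 15 pp 147–152

[5] Serrano F, Schwarz R and Gleixner A 2019 On the relation between the extended supporting hyperplane algorithm and Kelley's cutting plane algorithm arXiv:1905.08157

[6] Nesterov Yu 2004 *Introductory Lectures on Convex Optimization* (Boston: Kluwer)

[7] Zhang S and Sun X A 2019 Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization arXiv:1912.13278

[8] Harada K 2023 Cutting plane reusing methods for multiple dual optimizations *Optimization Online* preprint

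[9] Kiwiel K C 1991 Exact penalty functions in proximal bundle methods for constrained convex nondifferentiable minimization *Math. Program.* vol 52 pp 285–302

[10] Dudley R M 1974 Metric entropy of some classes of sets with differentiable boundaries *J. Approx. Theory* vol 10 pp 227–236

[11] Minty G J 1962 Monotone (nonlinear) operators in Hilbert space *Duke Math. J.* vol 29 pp 341–346

[12] Arya S, da Fonseca G D and Mount D M 2023 Optimal area-sensitive bounds for polytope approximation arXiv:2306.15648

[13] John F 1948 Extremum problems with inequalities as subsidiary conditions *Studies and Essays Presented to R. Courant* (New York: Interscience) pp 187–204
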